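\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\aut}{\mathfrak{aut}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fm}{\mathfrak m}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\e}{\mathrm e}

\title{Convex Cones of Cohomogeneity Two: Dimensions Four and Five,\\
and Abelian Groups in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

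\begin{document}
\maketitle

\begin{abstract}
We classify all four-dimensional proper convex cones that have a continuous symmetry other than the homotheties. This extends the classification of Valiakhmetov, Obzherin, Chernov and Hildebrand, which requires orbits of codimension at most one. The cones form thirteen families, each depending on a function of one variable, and we determine all isomorphisms between the new members. We also describe all cones with orbits of codimension at most two in dimension five, and in every dimension when the acting group is abelian. Each is obtained by two elementary extensions from a planar convex set whose curvature obeys an explicit lower bound. The main step shows that an abelian group with such orbits either acts simply transitively on a quotient orthant or has an infinitesimal generator of rank two, which can be split off.
\end{abstract}

\section{Introduction}

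A proper convex cone $K\subset\R^n$ carries a distinguished barrier, namely the convex solution $F$ of
\[
 \det D^2F=\e^{2F},\qquad F|_{\partial K}=+\infty
\]
\cite{ChengYau,HildCan}. A linear automorphism $g$ of $K$ changes $F$ by the constant $-\log|\det g|$. The number of essential variables in this equation is therefore the codimension of the generic orbits of the automorphism group, called the \emph{cohomogeneity} of $K$.

Cohomogeneity zero is the subject of the theory of homogeneous cones of Vinberg \cite{Vinberg} and Rothaus \cite{Rothaus}. Cones of cohomogeneity at most one are called \emph{semi-homogeneous}. Hildebrand \cite{HildAff} classified them for $n=3$, starting from the Jordan form of one generator. Valiakhmetov, Obzherin, Chernov and Hildebrand \cite{VOCH} classified them for $n=4$, and reduced the barrier equation on several of them in \cite{VOCH2}. In convex projective geometry, the generalized cusps of Ballas, Cooper and Leitner \cite{BCL} are governed by abelian groups whose orbits are strictly convex hypersurfaces. Blayac and Marquis \cite{BM} list the cones of binary quartics invariant under $\mathrm{SL}_2(\R)$. In all these lists the orbits have codimension at most one, and the cones depend on finitely many parameters.

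For $n=3$ one non-scalar generator already makes a cone semi-homogeneous. For $n=4$ two are needed, so the cones with exactly one are absent from \cite{VOCH}. We classify them as part of a study of cohomogeneity two. The orbit space is now a surface, and the interval of values of the orbit invariant is replaced by a planar convex set, the \emph{profile}. We describe
\begin{itemize}
 \item all cones in $\R^4$ with a non-scalar generator, and the isomorphisms between those which are not semi-homogeneous;
 \item all cones in $\R^5$ of cohomogeneity at most two;
 \item for every $n\ge3$, all cones in $\R^n$ on which a connected abelian group has orbits of codimension at most two.
\end{itemize}
Nonabelian groups in dimension $n\ge6$ are not treated, and for $n\ge5$ we do not determine the overlaps within the list.

The proofs do not use the list of \cite{VOCH}. They do use its method of excluding a generator by producing two opposite vectors of $K$ as limits along a flow. Our parabolic extension is a rank-one form of the Siegel construction of \cite{Vinberg,Rothaus}, applied to cones that need not be homogeneous.

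Section~\ref{sec:notation} introduces profiles and the two extensions, and Section~\ref{sec:class} states the results. Section~\ref{sec:red} contains the general reductions. Abelian and nonabelian algebras are treated in Sections~\ref{sec:ab} and~\ref{sec:nonab}. The auxiliary lemmas and the longer proofs are in the appendices.

\section{Profiles, extensions, and notation}\label{sec:notation}

A cone $K\subset V=\R^n$ is \emph{proper} if it is closed, convex and pointed and its interior $K^\circ$ is nonempty. We write $K^*$ for the cone of linear forms that are nonnegative on $K$, and $\aut(K)$ for the Lie algebra of the automorphism group. The composition of a form $f$ with a matrix $X$ is $fX$.

\begin{definition}[Pairs]
A \emph{pair} $(K,\fg)$ consists of a proper cone and a Lie subalgebra $\fg\subset\aut(K)$ containing $I$. Its cohomogeneity is $n-\max_v\dim\fg v$. The cohomogeneity of $K$ is that of $(K,\aut(K))$.
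\end{definition}

The connected group generated by $\fg$ is denoted by $G$. It need not be closed.

\begin{definition}[Models and profiles]\label{def:model}
A \emph{model} consists of a matrix Lie algebra $\fg\ni I$, an open convex $G$-invariant cone $U$, and an affine subspace $\Pi$ such that
\begin{enumerate}
 \item[(M1)] the action map $G\times(\Pi\cap U)\to U$ is a diffeomorphism;
 \item[(M2)] every nonzero $\fg$-invariant subspace contained in $\cl U$ has a nonzero vector parallel to $\Pi$.
\end{enumerate}
A \emph{profile} is a nonempty open convex subset $D$ of $\Pi\cap U$ that contains no line. Its cone is $K(D)=\cl(G\cdot D)$.
\end{definition}

Fix a Euclidean structure on $\Pi$. By Alexandrov's theorem, at almost every $p\in U\cap\partial D$ the boundary of $D$ has an outer unit normal $\nu$ and a second fundamental form $\kappa\succeq0$. Let $\varphi$ be the linear form on $V$ which vanishes on $\fg p$ and equals $\langle\nu,\cdot\rangle$ on vectors parallel to $\Pi$. We call $D$ \emph{admissible} if at almost every such $p$
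\begin{equation}\label{eq:adm}
 \kappa(\tau,\tau)-2\varphi(X\tau)-\varphi(X^2p)\ge0
 \qquad\text{for all }X\in\fg\text{ and all }\tau\text{ tangent to }\partial D.
\end{equation}
When $\Pi$ is a plane, we identify $\kappa$ with the curvature of $\partial D$.

\begin{definition}[Extensions]\label{def:ext}
Let $(C,\fh)$ be a pair in a space $W$.

Suppose that $W=W_0\oplus\R$ is an $\fh$-invariant splitting and that $C$ is symmetric under $(u,\rho)\mapsto(u,-\rho)$. For $l\ge2$, the \emph{rotational extension} of order $l$ is
\[
 K=\{(u,y)\in W_0\times\R^l:(u,|y|)\in C\},\qquad \fg=\fh\oplus\so(l).
\]
Here $\fh$ acts on $\R^l$ by the same scalars as on $\R$.

Suppose that $e\in C$ and $z\in C^*$ are a common eigenvector and a common eigenform of $\fh$, with $z(e)=0$. The \emph{parabolic extension} is
\[
 K=\cl\Bigl\{(u,y)\in W\times\R:z(u)>0,\ u-\frac{y^2}{2z(u)}\,e\in C^\circ\Bigr\},
 \qquad\fg=\fh+\R B.
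\]
Here $B(u,y)=(ye,z(u))$, and $\fh$ acts on $y$ by the mean of the weights of $e$ and $z$.
\end{definition}

We write $J_d(\lambda)$ for a Jordan block, and put
\[
 E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
As in \cite{VOCH}, we set $\Delta=2xz-y^2$ and $H_\gamma=\Delta^{\gamma/2}z^{1-\gamma}$, and $L_n$ is the Lorentz cone.

\section{The classification}\label{sec:class}

In dimension four there are three constructions. Each comes with a non-scalar generator $A$.

\begin{itemize}
\item[(E)] Take a proper cone $C\subset\R^3$ with a reflection symmetry, and form the rotational extension of $(C,\R I)$ of order two.
\item[(P)] Take a proper cone $C\subset\R^3$, a boundary ray $\R_+e$ and a supporting plane $z=0$ through it, and form the parabolic extension of $(C,\R I)$.
\item[(H)] Take $M,c$ from one of the eleven rows of Table~\ref{tab:four}. On $\R\times\R\times\R^2$ put
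\begin{equation}\label{eq:H}
 A(a,b,v)=(0,\,b,\,Mv+(a-b)c),\qquad
 K=\cl\{\rho\,\e^{tA}(1,1,p):\rho>0,\ t\in\R,\ p\in D\}.
\end{equation}
Here $D\subset\R^2$ is a nonempty open convex set without lines such that, almost everywhere on $\partial D$,
\begin{equation}\label{eq:curv}
 q\ge0,\quad\kappa q\ge\eta^2,\qquad\text{where}\quad
 q=\langle\nu,M(I-M)p+c\rangle,\quad\eta=\langle\nu,MJ\nu\rangle.
\end{equation}
\end{itemize}

\begin{table}[ht]
\caption{The families (H). Here $0<\lambda<\mu<1$, $\omega>0$, $\bar\lambda=\lambda(1-\lambda)$ and $\bar\mu=\mu(1-\mu)$.}
\label{tab:four}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}rlllll@{}}
\toprule
 & Jordan blocks of $A$ & $M$ & $c$ & $q$ & $\eta$\\
\midrule
1 & $0,\lambda,\mu,1$ & $\diag(\lambda,\mu)$ & $0$ & $\bar\lambda p_1\nu_1+\bar\mu p_2\nu_2$ & $(\mu-\lambda)\nu_1\nu_2$\\
2 & $0,J_2(\lambda),1$ & $\lambda I+E$ & $0$ & $\bar\lambda\langle p,\nu\rangle+(1-2\lambda)p_2\nu_1$ & $\nu_1^2$\\
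3 & $0,\lambda\pm i\omega,1$ & $\lambda I+\omega J$ & $0$ & $(\bar\lambda+\omega^2)\langle p,\nu\rangle+\omega(1-2\lambda)\langle Jp,\nu\rangle$ & $-\omega$\\
4 & $0,\lambda,\lambda,1$ & $\lambda I$ & $0$ & $\bar\lambda\langle p,\nu\rangle$ & $0$\\
5 & $J_2(0),\lambda,1$ & $\diag(0,\lambda)$ & $e_1$ & $\nu_1+\bar\lambda p_2\nu_2$ & $\lambda\nu_1\nu_2$\\
6 & $J_3(0),1$ & $E$ & $e_2$ & $p_2\nu_1+\nu_2$ & $\nu_1^2$\\
7 & $J_2(0),J_2(1)$ & $\diag(0,1)$ & $e_1+e_2$ & $\nu_1+\nu_2$ & $\nu_1\nu_2$\\
8 & $J_2(0),0,1$ & $0$ & $e_1$ & $\nu_1$ & $0$\\
9 & $0,0,\lambda,1$ & $\diag(0,\lambda)$ & $0$ & $\bar\lambda p_2\nu_2$ & $\lambda\nu_1\nu_2$\\
10 & $J_2(0),1,1$ & $\diag(0,1)$ & $e_1$ & $\nu_1$ & $\nu_1\nu_2$\\
11 & $0,0,0,1$ & $0$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

For example, row~11 consists of the products $C\times\R_+$. In row~9, a smooth arc $p_2=\psi(p_1)>0$ bounding $D$ from above satisfies~\eqref{eq:curv} exactly when $\psi^{1/(1-\lambda)}$ is concave.

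We call data \emph{equivalent} in case (E) if they differ by an isomorphism of $C$ respecting the reflection, and in case (P) if they differ by one respecting the ray and the plane. In case (H), equivalence is generated by the substitution $M\mapsto I-M$ and by the affine changes
\begin{equation}\label{eq:equiv}
 M'=TMT^{-1},\qquad c'=Tc-M'(I-M')d,\qquad D'=TD+d,
\end{equation}
where $T\in\mathrm{GL}_2(\R)$ and $d\in\R^2$. In rows 9--11 we also allow linear changes of coordinates within the eigenspace of $A$ of dimension at least two, provided $a$ and $b$ remain nonnegative on $K$.

\begin{theorem}[Complete classification in dimension four]\label{thm:four}
Let $K\subset\R^4$ be a proper cone with $\aut(K)\ne\R I$.
\begin{enumerate}
\item[(a)] $K$ is linearly isomorphic to a member of one of the thirteen families given by (E), (P) and the rows of (H). Conversely, each member is a proper cone with $A\in\aut(K)$.
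\item[(b)] If $K$ is not semi-homogeneous, then $\aut(K)=\Span(I,A)$ and $K$ belongs to exactly one family. Two such cones are isomorphic if and only if their data are equivalent.
\item[(c)] Each family contains cones that are not semi-homogeneous, for all values of $\lambda,\mu,\omega$.
\end{enumerate}
\end{theorem}

The semi-homogeneous members are those listed in \cite[Theorem~1]{VOCH}. In the examples proving (c), an arc of the profile can be perturbed by an arbitrary $C^2$-small smooth function of compact support. Thus every family has a functional parameter.

For higher dimensions we need the five types of models in Table~\ref{tab:models}. In each of them $\Pi$ is a plane with coordinates $p=(p_1,p_2)$.

The \emph{orthant models} live on $\R^r\times\R^2\ni(x,v)$, where $r\ge1$. They have $U=\{x_i>0\text{ for all }i\}$ and $\Pi=\{x_i=1\text{ for all }i\}$. The group consists of the linear maps that rescale the $x_i$ by positive factors and preserve $p$. In each monomial $x^\alpha$ the exponents sum to one. The symbols $\ell,\ell',\ell_j$ denote real linear combinations of the $\log x_i$ whose coefficients sum to zero.

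\begin{table}[ht]
\caption{Models of cohomogeneity two.}
\label{tab:models}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{@{}lXp{1.5in}@{}}
\toprule
model & orbit invariant and group & parameters\\
\midrule
real orthant & $p_j=x^{-\alpha_j}v_j-\ell_j$, \ $j=1,2$ & $\alpha_j\in\R^r$; $\ell_j=0$ unless $x^{\alpha_j}$ is one of the $x_i$\\
complex orthant & $p_1+ip_2=x^{-\alpha}(v_1+iv_2)$ & $\alpha\in\mathbb C^r\setminus\R^r$\\
shear orthant & $p_1=x^{-\alpha}v_1-s\ell$, \quad $p_2=x^{-\alpha}(v_2-\ell v_1)+\frac s2\ell^2-\ell'$ & $\alpha\in\R^r$, $s\in\R$, $\ell\ne0$; $s=0$ and $\ell'=0$ unless $x^\alpha$ is one of the $x_i$\\
Lorentz & $p_1=u/H_\gamma$, \ $p_2=(w-uy/z)/H_{\gamma+1}$ on $U=\{z>0,\Delta>0\}\subset\R^5$;\newline
$\Pi=\{(x,y,z)=(\frac12,0,1)\}$; \ $\fg=\Span(I,A,B)$ with\newline
$A=\diag(2,1,0,\gamma,\gamma+1)$, \ $B(x,y,z,u,w)=(y,z,0,0,u)$ & $0\le\gamma\le1$\\
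quartic & $U$ is the set of positive polynomials $Q(t)$ of degree four;\newline
$\Pi=\{t^4+p_1t^2+p_2t+1\}$;\newline
$G=\{Q(t)\mapsto\rho\,Q(\sigma t+\theta):\rho,\sigma>0,\ \theta\in\R\}$ & none\\
\bottomrule
\end{tabularx}
\end{table}

\begin{theorem}[Cohomogeneity two]\label{thm:two}
Start from the pair $(K(D),\fg)$ of an admissible profile in a model of Table~\ref{tab:models}, and apply finitely many rotational and parabolic extensions. The result is a pair of cohomogeneity two. Conversely, let $K\subset\R^n$ be a proper cone with $n\ge3$.
\begin{enumerate}
\item[(a)] $K$ has a connected abelian group of automorphisms with an orbit of codimension at most two if and only if it arises in this way from an orthant model, using only rotational extensions of order two and parabolic extensions in which $e$ and $z$ have equal weights.
\item[(b)] If $n\le5$ and $K$ has cohomogeneity at most two, then $K$ arises in this way from one of the five models.
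\end{enumerate}
\end{theorem}

Proposition~\ref{prop:one} below covers cohomogeneity $n-2$ for every $n$, with profiles of dimension $n-2$. Together these results describe every cone of dimension four or five with $\aut(K)\ne\R I$.

\section{Reduction to models}\label{sec:red}

We first record how invariant cones correspond to profiles, and when a generator can be split off.

\begin{theorem}[Convexity criterion]\label{thm:conv}
For every model, $D\mapsto K(D)$ is a bijection from the admissible profiles onto the proper $G$-invariant cones $K$ with $K^\circ\subset U$. Its inverse is $K\mapsto K^\circ\cap\Pi$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. It assumes no smoothness of $\partial D$.

\begin{lemma}[Splitting off a generator]\label{lem:split}
Both extensions send pairs to pairs and preserve the cohomogeneity. Conversely, let $(K,\fg)$ be a pair, and let $B\in\fg$ be a matrix of rank two with purely imaginary spectrum that spans an ideal. If $B$ is nilpotent, then $(K,\fg)$ is a parabolic extension. Otherwise it is a rotational extension of order two. If $\fg$ is abelian, so is the smaller algebra $\fh$, and in the parabolic case $e$ and $z$ have equal weights.
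\end{lemma}

\begin{proof}
A rotational extension is convex because $(u,\rho)\in C$ and $|\rho'|\le\rho$ imply $(u,\rho')\in C$. It is clearly closed, pointed and full-dimensional.

A parabolic extension is convex because $y^2/z$ is convex and $C^\circ+\R_+e\subset C^\circ$. Fix $f$ in the interior of $C^*$. The points of $K$ satisfy $u\in C$ and $y^2f(e)\le2z(u)f(u)$, so $K$ is pointed. The flow
\[
 \e^{tB}(u,y)=\bigl(u+tye+\tfrac12t^2z(u)e,\ y+tz(u)\bigr)
\]
preserves $z(u)$ and $u-y^2e/(2z(u))$, and the latter map is $\fh$-equivariant. Hence $\fg\subset\aut(K)$.

In both cases the new generators move a generic point into $W$. There they span a complement of $W$, so the codimension of the orbits is unchanged.

For the converse, suppose first that $B$ has eigenvalues $\pm i\omega\ne0$. Then $B$ is central, since $[X,B]=cB$ with $c\ne0$ would make it nilpotent. Each $X\in\fg$ preserves $V=\ker B\oplus\im B$ and acts on the plane $\im B$ as a combination of $I$ and $B$. Let $\fh$ consist of the elements that are scalar on this plane. Let $W$ be the sum of $\ker B$ and a line in $\im B$. Then $(K,\fg)$ is the rotational extension of $(K\cap W,\fh)$.

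Now let $B$ be nilpotent. By Lemma~\ref{lem:nil} it has one block of size three and no other nonzero block, and $B^2K\subset K$. So $B^2=z(\cdot)e$ with $e\in K$ and $z\in K^*$. Choose a form $x$ with $x(e)=1$, and put $y=xB$ and $W=\ker y$. Then $yB=z$, $e\in W$ and $z(e)=0$. Choose $u_0\in W$ with $z(u_0)=1$. In the splitting $V=W\oplus\R Bu_0$, the matrix $B$ has the form given in Definition~\ref{def:ext}.

The space $\Span(y,z)=V^*B$ is $\fg$-invariant. Hence $\fg=\fh\oplus\R B$, where $\fh$ is the stabilizer of $W$. Let $X\in\fh$, with $[X,B]=cB$ and $zX=\chi z$. Then
\[
 XBu_0=(\chi+c)Bu_0,\qquad Xe=(\chi+2c)e.
\]
Thus the weight of $y$ is the mean of those of $e$ and $z$, and the three agree when $\fg$ is abelian. Finally, the flow of $B$ carries a point $(u,y)$ with $z(u)>0$ to $(u-y^2e/(2z(u)),0)$. So $(K,\fg)$ is the parabolic extension of $(K\cap W,\fh)$.
\end{proof}

\begin{proposition}[One generator]\label{prop:one}
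Let $K\subset\R^n$ be proper, and let $A\in\aut(K)$ be non-scalar. After $A$ is replaced by $\alpha A+\beta I$ with $\alpha\neq0$, one of the following holds.
\begin{enumerate}
\item[(i)] $A$ is semisimple with purely imaginary spectrum, and $K$ is the cone over a convex body on which $\e^{tA}$ acts by rotations.
\item[(ii)] $A$ has purely imaginary spectrum, and there are forms $x,y$ and $z\in K^*\setminus\{0\}$ with $xA=y$, $yA=z$, $zA=0$. Put $U=\{z>0\}$ and $\Pi=\{z=1,\ y=0\}$.
\item[(iii)] The real parts of the eigenvalues lie in $[0,1]$, and there are $a,b\in K^*\setminus\{0\}$ with $aA=0$, $bA=b$. Put $U=\{a,b>0\}$ and $\Pi=\{a=b=1\}$.
\end{enumerate}
In cases (ii) and (iii), $(\Span(I,A),U,\Pi)$ is a model and $K=K(D)$ for an admissible profile $D$.
\end{proposition}

\begin{proof}
If the real parts of the eigenvalues are not all equal, normalize the extreme ones to $0$ and $1$. Lemma~\ref{lem:PF} then gives (iii).

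Otherwise make all real parts zero. If $A$ is semisimple, its flow has compact closure. Averaging gives fixed points in the interiors of $K$ and $K^*$ and an invariant scalar product, which is (i). If not, apply Lemma~\ref{lem:nil} and put $x=fA^{d-2}P$, with $f$ in the interior of $K^*$. This gives (ii).

Condition (M1) is immediate in both cases, and so is (M2) in case (iii). In case (ii), let $u\ne0$ lie in an invariant subspace on which $z$ vanishes. If $y(u)=0$, then $u$ is parallel to $\Pi$. Otherwise $Au$ is parallel to $\Pi$, and it is nonzero because $x(Au)=y(u)$. Theorem~\ref{thm:conv} finishes the proof.
\end{proof}

\section{The abelian case}\label{sec:ab}

For an abelian algebra $\fg$, let $\fm\subset\fg$ be the set of matrices with purely imaginary spectrum. It is a subspace, being the common kernel of the real parts of the weights.

\begin{theorem}[A generator of rank two]\label{thm:ranktwo}
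Let $(K,\fg)$ be a pair of cohomogeneity at most two with $\fg$ abelian. If $\fm\ne0$, then $\fm$ contains a matrix of rank two.
\end{theorem}

The proof is in Appendix~\ref{app:ab}. The bound on the cohomogeneity cannot be raised. Indeed, let $q_1,q_2,q_3$ be linearly independent positive definite forms on $\R^2$, and consider
\[
 \cl\{(x,y,z)\in\R^3\times\R^2\times\R:z>0,\ x_iz>q_i(y)\text{ for }i=1,2,3\}.
\]
The translations of $y/z$ extend to automorphisms. With the homotheties they form an abelian group of cohomogeneity three, and every nonzero element of $\fm$ has rank three.

\subsection{Reduction to an orthant model}

We prove Theorem~\ref{thm:two}(a). The opening assertion of that theorem and the ``if'' part of (a) follow from Theorem~\ref{thm:conv} and Lemma~\ref{lem:split}, since the extensions allowed in (a) keep the algebra abelian.

For the other direction, add $I$ to the given abelian algebra. It has dimension at least $n-2$, so we may pass to a subalgebra $\fg\ni I$ of dimension exactly $n-2$. By Lemma~\ref{lem:stab}, $(K,\fg)$ has cohomogeneity two. As long as $\fm\ne0$, Theorem~\ref{thm:ranktwo} and Lemma~\ref{lem:split} lower both $n$ and $\dim\fg$ by one. We may therefore assume $\fm=0$.

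The real parts of the weights now span $\fg^*$, which has dimension $r=n-2$. By Lemma~\ref{lem:PF} there are eigenforms $x_1,\dots,x_r\in K^*$ whose weights $t_1,\dots,t_r$ are a basis of $\fg^*$. Hence $G$ acts simply transitively on the open orthant in the variables $x_i$. The sets $U=\{x_i>0\}$ and $\Pi=\{x_i=1\}$ thus form a model with $K^\circ\subset U$. It remains to put the action in normal form.

The quotient $V^*/\Span(x_1,\dots,x_r)$ is two-dimensional. We lift a basis of it to forms $v_1,v_2$ in the generalized weight spaces of $V^*$. If the weights of the quotient are not real, we may take $v_1+iv_2$ to be an eigenform. This is the complex model.

If the action on the quotient is diagonalizable over $\R$, we may take
\[
 v_jX=\alpha_j(X)v_j+\ell_j(X)x_i,
\]
where the last term occurs only if $\alpha_j=t_i$ for some $i$. This is the real model.

In the remaining case the quotient has a single real weight $\alpha$, and
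\[
 v_1X=\alpha(X)v_1+\ell''(X)x_i,\qquad
 v_2X=\alpha(X)v_2+\ell(X)v_1+\ell'(X)x_i,\qquad\ell\ne0.
\]
Again $x_i$ occurs only if $\alpha=t_i$. Commutativity means that $\ell(X)\ell''(X')$ is symmetric in $X,X'$, so $\ell''=s\ell$. This is the shear model.

In all cases the weights equal one at $I$, and the other coefficients vanish there. Integrating the equations and substituting $t_i=\log x_i$ gives the invariants in Table~\ref{tab:models}. \qed

\subsection{One generator in dimension four}\label{sec:four}

We prove Theorem~\ref{thm:four}(a) by applying Proposition~\ref{prop:one}. In case (i) zero is an eigenvalue, so $A$ has rank two. In case (ii), $A$ has the blocks $J_3(0)$ and $0$. Lemma~\ref{lem:split} gives (E) and (P), respectively.

In case (iii), complete $a,b$ to coordinates, so that $A(a,b,v)=(0,b,Mv+ac_0+bc_1)$. Replacing $v$ by $v+(a-b)(c_0+c_1)$ brings $A$ to the form~\eqref{eq:H}. At $\hat p=(1,1,p)$ we have
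\[
 A\hat p=(0,1,Mp),\qquad A^2\hat p=(0,1,M^2p-c).
\]
Therefore $-\varphi(A^2\hat p)=\varphi(A\hat p-A^2\hat p)=q$. For the unit tangent $\tau=J\nu$ we have $\varphi(A\tau)=\eta$. So~\eqref{eq:adm} is equivalent to~\eqref{eq:curv}.

Interchanging $a$ with $b$ and replacing $A$ by $I-A$ turns $(M,c,D)$ into $(I-M,c,D)$. The linear map
\begin{equation}\label{eq:lin}
 (a,b,v)\longmapsto\bigl(a,\ b,\ Tv+a(I-M')d+bM'd\bigr)
\end{equation}
realizes~\eqref{eq:equiv}. We may thus put $M$ in real Jordan form, reduce $c$ modulo the image of $M(I-M)$, and normalize what is left of $c$ by the centralizer of $M$. The eigenvalues of $M$ have real parts in $[0,1]$. Up to $M\mapsto I-M$, the possibilities are as follows.
\begin{itemize}
\item Both real parts lie in $(0,1)$: rows 1--4.
\item The eigenvalues are $0$ and $\lambda\in(0,1)$: rows 5 and 9.
\item The eigenvalues are $0$ and $1$: rows 7 and 10, or $M=\diag(0,1)$, $c=0$.
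\item Both eigenvalues are $0$: rows 6, 8 and 11, or $M=E$, $c=0$.
\item The eigenvalues are $\pm i\omega$: $M=\omega J$, $c=0$.
\end{itemize}

Three cases are missing from the table. Suppose that $c=0$ and $M$ is $\diag(0,1)$ or $\omega J$. The spectral projections for the real parts $0$ and $1$ are then limits of positive multiples of $\e^{tA}$. They map $K$ into itself, so $K$ is a product. In dimension four every product has a factor $\R_+$, so $K$ appears in row~11.

Suppose that $M=E$ and $c=0$. Take $f\in K^*$ with $f(0,0,e_1)\ne0$. As $t\to-\infty$, the form $f\e^{tA}/|t|$ tends to a nonzero multiple of $v_2$, which therefore lies in $K^*$. Using this form in place of $a$ gives $M=0$. Since $A$ is not semisimple, the new $c$ is nonzero, and we are in row~8.

The converse part of (a) follows from Lemma~\ref{lem:split} and Theorem~\ref{thm:conv}. \qed

\medskip
Parts (b) and (c) are proved in Appendix~\ref{app:unique}.

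\section{The nonabelian case}\label{sec:nonab}

\begin{proposition}[The affine matrix equation in dimension five]\label{prop:aff}
Let $K\subset\R^5$ be proper, and let $A,B\in\aut(K)$ satisfy $[A,B]=B\ne0$. Then either $B$ is nilpotent of rank two, or $K$ is isomorphic to $K(D)$ for an admissible profile in the Lorentz model or the quartic model.
\end{proposition}

\begin{proof}
The relation makes $B$ nilpotent. By Lemma~\ref{lem:nil} its block sizes are $3+1+1$, $5$ or $3+2$. The first pattern has rank two. For the others we apply Lemma~\ref{lem:PF} to $\Span(I,A)$.

\emph{Pattern $5$.} The matrix $A$ preserves the flag of kernels of the powers of $B$. After we add a scalar, its eigenvalues are $0,1,2,3,4$, and $B$ maps each eigenline onto the next. We can therefore identify $V$ with the polynomials of degree at most four, with $B=d/dt$ and $A=4-t\,d/dt$.

The eigenform for the largest eigenvalue is $Q\mapsto Q(0)$. Replacing $K$ by $-K$ if necessary, we may assume that it lies in $K^*$. By translation invariance, all $Q\in K$ are nonnegative on $\R$. So $K^\circ$ lies in the cone $U$ of the quartic model. For $Q\in U$, the condition $\rho Q(\sigma t+\theta)\in\Pi$ determines $\theta$, $\rho$ and $\sigma$ in turn, smoothly in $Q$. This is (M1). Condition (M2) is void, since $\cl U$ is pointed.

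\emph{Pattern $3+2$.} The matrix $A$ preserves the complete flag
\[
 \im B^2\subset\ker B\subset\im B\subset\ker B^2,
\]
so its eigenvalues are real. Its semisimple and nilpotent parts satisfy $[A_s,B]=B$ and $[A_n,B]=0$. Choose eigenvectors $e_z\notin\ker B^2$ and $e_u\in\ker B^2\setminus\im B$ of $A_s$. Put $e_y=Be_z$, $e_x=B^2e_z$ and $e_w=Be_u$. In this basis, after adding a scalar to $A$, we have $A_s=\diag(2,1,0,\gamma,\gamma+1)$, and $B$ is as in Table~\ref{tab:models}.

The identities $w\e^{tB}=w+tu$ and $\e^{tB}e_u=e_u+te_w$ show that
\begin{equation}\label{eq:obstr}
 \pm w\notin K^*,\qquad\pm e_u\notin K.
\end{equation}
If $\gamma>1$, then $w$ spans the eigenforms for the largest eigenvalue. If $\gamma<0$, then $e_u$ spans the eigenvectors for the smallest one. By Lemma~\ref{lem:PF} both contradict~\eqref{eq:obstr}. Hence $0\le\gamma\le1$.

We claim that $A_n=0$. For $0<\gamma<1$ the eigenvalues are distinct. In general $A_n$ is determined by its values at $e_z$ and $e_u$, and it respects the flag and the eigenspaces of $A_s$. For $\gamma=0$ this leaves $A_ne_z=\varepsilon e_u$ and $A_ne_u=0$. If $\varepsilon\ne0$, then $e_u$ again spans the eigenvectors for the smallest eigenvalue. For $\gamma=1$ it leaves $A_ne_z=0$ and $A_ne_u=\varepsilon e_y$, whence $A_ne_w=\varepsilon e_x$. If $\varepsilon\ne0$, then $w$ again spans the eigenforms for the largest eigenvalue. Both contradict~\eqref{eq:obstr}, which proves the claim.

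By Lemma~\ref{lem:PF} and~\eqref{eq:obstr}, $K^*$ contains a form $\pm(x+cw)$, where $c=0$ unless $\gamma=1$. For $\gamma=1$ the substitution $(x,y)\mapsto(x+cw,y+cu)$ commutes with $A$ and $B$. So we may assume $x\in K^*$. Then $x\e^{tB}=x+ty+t^2z/2$ is nonnegative on $K$ for all $t$, which gives $K^\circ\subset\{z>0,\Delta>0\}$. The group acts simply transitively on this set of triples $(x,y,z)$. Hence (M1) holds, and (M2) is clear.

In both patterns Theorem~\ref{thm:conv} now applies.
\end{proof}

Both models have admissible profiles. In the quartic model, $D=\Pi\cap U$ gives the nonnegative quartics. In the Lorentz model, the unit disc gives the subset of $U$ defined by
\[
 \begin{pmatrix}u&w\end{pmatrix}\begin{pmatrix}z&y\\y&2x\end{pmatrix}^{-1}\begin{pmatrix}u\\w\end{pmatrix}<(\Delta/z)^\gamma z^{1-\gamma}.
\]
The left side is convex, and the right side is concave for every $\gamma\in[0,1]$.

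\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
For $n=3$ use the abelian algebra $\R I$, and for $n=4$ use $\Span(I,A)$ with a non-scalar $A\in\aut(K)$. Part (a) applies to both.

For $n=5$, the traceless part $\fg_0$ of $\aut(K)$ has dimension at least two. It contains a two-dimensional subalgebra unless $\fg_0\cong\so(3)$. Indeed, a nonzero abelian ideal either has dimension at least two or spans such a subalgebra with any further element. A semisimple algebra other than $\so(3)$ contains $\mathfrak{sl}_2(\R)$ or a two-dimensional abelian subalgebra.

If the subalgebra is abelian, Lemma~\ref{lem:stab} and part (a) apply. Otherwise we use Proposition~\ref{prop:aff}. When $B$ has rank two, Lemma~\ref{lem:split} presents $(K,\Span(I,A,B))$ as a parabolic extension of a pair in $\R^4$ with a two-dimensional abelian algebra. Such pairs were decomposed in the proof of (a).

Finally let $\fg_0\cong\so(3)$. The corresponding compact group fixes an interior point, so the representation is $\R\oplus\R\oplus\R^3$ or $\R\oplus\R^4$. In the first case $K$ is a rotational extension of order three of a pair $(C,\R I)$ in $\R^3$. In the second the group is transitive on the spheres of $\R^4$. Then $K\cong L_5$, which is such an extension of $L_3$.
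\end{proof}

\section{Conclusion}

A four-dimensional proper cone either has no continuous symmetries beyond the homotheties or lies in one of thirteen explicit families. The description by a planar profile extends to cohomogeneity two in dimension five, and to abelian groups of cohomogeneity two in all dimensions. On these cones the equation of the canonical barrier has at most two independent variables.

Nonabelian groups in dimension $n\ge6$ are left open. Generators of rank two will not suffice to decompose all pairs there. For instance, adding the dilations $(x,y,z)\mapsto(\sigma^2x,\sigma y,z)$ to the example after Theorem~\ref{thm:ranktwo} gives a pair of cohomogeneity two whose nonzero nilpotent elements all have rank three.

\begin{thebibliography}{99}
\bibitem{BCL} S.~A. Ballas, D.~Cooper, and A.~Leitner. Generalized cusps in real projective manifolds: classification. \emph{J. Topology} 13, 2020. arXiv:1710.03132.
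\bibitem{BM} P.-L. Blayac and L.~Marquis. On 4-dimensional convex projective domains invariant by a lattice of $\mathrm{SL}_2(\R)$. arXiv:2607.07150, 2026.
\bibitem{ChengYau} S.-Y. Cheng and S.-T. Yau. On the existence of a complete K\"ahler metric on noncompact complex manifolds and the regularity of Fefferman's equation. \emph{Comm. Pure Appl. Math.} 33:507--544, 1980.
\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{HildAff} R.~Hildebrand. Analytic formulas for complete hyperbolic affine spheres. \emph{Beitr. Algebra Geom.} 55:497--520, 2014.
\bibitem{HildCan} R.~Hildebrand. Canonical barriers on convex cones. \emph{Math. Oper. Res.} 39:841--850, 2014.
\bibitem{KR} M.~G. Krein and M.~A. Rutman. Linear operators leaving invariant a cone in a Banach space. \emph{Uspekhi Mat. Nauk} 3(1):3--95, 1948.
\bibitem{Rothaus} O.~S. Rothaus. The construction of homogeneous convex cones. \emph{Ann. of Math.} 83:358--376, 1966.
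\bibitem{VOCH} A.~Valiakhmetov, E.~Obzherin, A.~Chernov, and R.~Hildebrand. Four-dimensional semi-homogeneous convex cones: a complete classification. arXiv:2611.00101, 2026.
\bibitem{VOCH2} A.~Valiakhmetov, E.~Obzherin, A.~Chernov, and R.~Hildebrand. One-dimensional symmetry reductions of the Monge-Amp\`ere equation on some semi-homogeneous convex cones in $\R^4$. arXiv:2610.26405, 2026.
\bibitem{Vander} J.~S. Vandergraft. Spectral properties of matrices which have invariant cones. \emph{SIAM J. Appl. Math.} 16:1208--1222, 1968.
\bibitem{Vinberg} E.~B. Vinberg. The theory of homogeneous convex cones. \emph{Trans. Moscow Math. Soc.} 12:340--403, 1963.
\end{thebibliography}

\appendix

\section{Structural lemmas}

\subsection{An invariant metric and generic stabilizers}

Let $\Phi(v)=\log\int_{K^*}\e^{-f(v)}\,df$. For $v\in K^\circ$, the Hessian $\Phi''(v)$ is positive definite and $f=-\Phi'(v)$ lies in the interior of $K^*$. Moreover $\Phi(gv)=\Phi(v)-\log|\det g|$ for every automorphism $g$ \cite{Vinberg}. Hence $\Phi'(v)[Xv]=-\operatorname{tr}X$ for $X\in\aut(K)$. Differentiating in the direction $X'v$ gives
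\begin{equation}\label{eq:beta}
 \beta(X,X'):=f(XX'v)=\Phi''(v)[Xv,X'v].
\end{equation}

\begin{lemma}[Generic stabilizers]\label{lem:stab}
Let $(K,\fg)$ be a pair, and let $\dim\fg v$ be maximal at $v\in K^\circ$. If $\fg$ is abelian or $\dim\fg v\le2$, then $X\mapsto Xv$ is injective on $\fg$. In that case $\beta$ is positive definite on $\fg$.
\end{lemma}

\begin{proof}
Let $Xv=0$. Then $X$ is skew with respect to $\Phi''(v)$. Also $XV\subset\fg v$, because $Xu\notin\fg v$ would give $\dim\fg(v+\varepsilon u)>\dim\fg v$ for small $\varepsilon\ne0$.

If $\fg$ is abelian, then $X$ vanishes on $\fg v$. The same holds if $\dim\fg v\le2$, since $X$ is then a skew map of this space with nonzero kernel. So $X^2=0$, and skewness gives $X=0$.
\end{proof}

\subsection{Two Perron--Frobenius lemmas}

The next two statements are versions of classical facts \cite{KR,Vander}. For nilpotent matrices, the parity assertion of the second is the nilpotent obstruction of \cite{VOCH}.

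\begin{lemma}[Extreme weights]\label{lem:PF}
Let $(K,\fg)$ be a pair with $\fg$ abelian. Every nonzero closed convex $G$-invariant subcone of $K$ contains a common eigenvector of $\fg$. Each vertex of the convex hull of the real parts of the weights is the weight of an eigenvector in $K$ and of an eigenform in $K^*$.
\end{lemma}

\begin{proof}
Take an invariant nonzero closed convex subcone of least dimension inside the given one. By Brouwer's theorem, each $g\in G$ has an eigenvector in it. Its intersection with the corresponding eigenspace is again invariant. By minimality, $g$ is scalar on it. This proves the first claim.

Given a vertex $\mu$, choose $A\in\fg$ at which $\mu$ exceeds all other real parts of weights. For generic $v\in K$, the limit points of $\e^{tA}v/\|\e^{tA}v\|$ as $t\to+\infty$ lie in the sum of the generalized weight spaces with real part $\mu$. This sum therefore meets $K$ in a nonzero cone, and the first claim applies. The same argument works for $K^*$.
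\end{proof}

\begin{lemma}[Imaginary spectrum]\label{lem:nil}
Let $X\in\aut(K)$ have purely imaginary spectrum and largest Jordan block of size $d+1$. Let $P$ be the spectral projection onto its generalized kernel. Then $d$ is even, and $X^dPv\in K\setminus\{0\}$ for every $v\in K^\circ$. In particular, $X^2=0$ implies $X=0$.
\end{lemma}

\begin{proof}
Fix $f$ in the interior of $K^*$. Since $K$ contains a ball around $v$, we have $\|\e^{tX}\|\le Cf(\e^{tX}v)$. So $f(\e^{tX}v)\ge\varepsilon|t|^d$ for large $|t|$. On the other hand,
\[
 t^{-d}\e^{tX}v=X^dPv/d!+R(t)+o(1),
\]
where $R$ is a trigonometric polynomial of mean zero. Average over $[T,2T]$ and over $[-2T,-T]$, and let $T\to\infty$. It follows that $X^dPv$ and $(-1)^dX^dPv$ are nonzero vectors of $K$. Since $K$ is pointed, $d$ is even.
\end{proof}

\subsection{Proof of the convexity criterion}\label{app:conv}

Let $D$ be a profile and put $\Omega=G\cdot D$. By (M1) this set is open and connected. Let $p\in U\cap\partial D$ be a point where $\nu$ and $\kappa$ exist. Near $p$, the boundary of $\Omega$ is parameterized by
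\[
 (X,\tau)\longmapsto\e^X\bigl(p+\tau-\tfrac12\kappa(\tau,\tau)\nu+o(|\tau|^2)\bigr).
\]
The linear part $(X,\tau)\mapsto Xp+\tau$ is an isomorphism onto $\ker\varphi$. Up to $o(|X|^2+|\tau|^2)$, the value of $\varphi$ at the displayed point is $-\frac12$ times the left side of~\eqref{eq:adm}. Thus that left side is, up to a positive factor, the second fundamental form of $\partial\Omega$ at $p$.

If $K$ is a proper invariant cone with $K^\circ\subset U$, then $D=K^\circ\cap\Pi$ is a profile and $\Omega=K^\circ$ by (M1). So $D$ is admissible and $K=K(D)$.

Conversely, let $D$ be admissible. We first show that $\Omega$ is convex near each point of $U\cap\partial\Omega$. By invariance it suffices to consider $p_0\in U\cap\partial D$. Choose affine coordinates $(s,t)$ on $\Pi$ in which $D$ is locally $\{t>\psi(s)\}$, with $\psi$ convex and Lipschitz. Let $\pi=(\pi_s,\pi_t):U\to\Pi$ be the smooth invariant retraction given by (M1).

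Near $p_0$, the set $\Omega$ is the intersection of the sets $\{\pi_t>\ell(\pi_s)\}$, where $\ell$ runs through the compact family of affine functions supporting $\psi$ at nearby points. The derivative of $\pi_t-\ell(\pi_s)$ in the direction $\partial_t$ equals one at $p_0$. By the implicit function theorem, in a common neighborhood of $p_0$ these sets are strict epigraphs, in the direction $\partial_t$, of functions with uniformly bounded $C^2$ norms. So $\Omega$ is locally the strict epigraph of their maximum $\Psi$, and $\Psi+C|\cdot|^2$ is convex for some $C$.

The distributional Hessian of such a function is a measure with positive semidefinite singular part. Its density is the pointwise Hessian, which exists almost everywhere \cite[Sections 6.3--6.4]{EG}. The map $(g,p)\mapsto gp$ is locally bi-Lipschitz from $G\times(U\cap\partial D)$ onto $U\cap\partial\Omega$, and the linear maps $g$ preserve the sign of the second fundamental form. Hence~\eqref{eq:adm} makes the density positive semidefinite almost everywhere. So $\Psi$ is convex.

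We pass to global convexity by the usual argument of Tietze and Nakajima. Fix $u\in\Omega$. The set of $u'\in\Omega$ with $[u,u']\subset\Omega$ is open and nonempty. If $u'\in\Omega$ is a limit of such points, then $[u,u']\subset U\cap\cl\Omega$, because $U$ is convex. Suppose this segment has a first point on $\partial\Omega$. That point lies strictly between nearby points of $\Omega$ and of $\cl\Omega$. Local convexity puts it in $\Omega$, a contradiction. The set is therefore also closed in $\Omega$, and $\Omega$ is convex.

Thus $K(D)$ is a closed convex cone with interior $\Omega$, and $\Omega\cap\Pi=D$. The subspace $K(D)\cap-K(D)$ is invariant. It has no nonzero vector parallel to $\Pi$, since $D$ contains no line. By (M2) it is zero. \qed

\section{Complete analysis of the abelian case}\label{app:ab}

We prove Theorem~\ref{thm:ranktwo}. A matrix of rank one in $\fm$ would have square zero, which Lemma~\ref{lem:nil} excludes. So it suffices to find a nonzero $X\in\fm$ of rank at most two.

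\subsection{A dimension count}

Put $r=\dim\fg/\fm$. The real parts of the weights span a space of dimension $r$. By Lemma~\ref{lem:PF} there are therefore at least $r$ real weights, and all real weights vanish on $\fm$.

By a \emph{block} we mean the real generalized weight space of a real weight or of a conjugate pair of weights. Write $V=V_0\oplus V_c$, where $V_0$ is the sum of the blocks on which $\fm$ acts nilpotently and $V_c$ is the sum of the others. Define
\[
 Y=\fm V,\qquad S=\{u\in Y:\fm u=0\}.
\]
Both spaces are sums of their intersections with the blocks. We have $V_c\subset Y$ and $S\subset V_0$. Each block in $V_0$ contributes at least one to $\dim V/Y$. If $\fm$ acts on it nontrivially, it also contributes at least one to $\dim S$.

Choose $v\in K^\circ$ such that $\dim\fg v$ is maximal and no component of $v$ in a block of $V_0$ lies in $Y$. By Lemma~\ref{lem:stab}, the form $\beta$ of~\eqref{eq:beta} is positive definite. In particular $X^2v\ne0$ for $0\ne X\in\fm$, so $\fm v\cap S=0$. The integers
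\[
 \delta_1=\dim V/Y-r,\qquad\delta_2=\dim Y/(\fm v\oplus S),\qquad\delta_3=\dim S
\]
are nonnegative, and
\begin{equation}\label{eq:count}
 \delta_1+\delta_2+\delta_3=n-r-\dim\fm=n-\dim\fg\le2.
\end{equation}
If $V_c=0$, then $\delta_3\ge1$ and hence $\delta_2\le1$. The following three cases are thus exhaustive.

\subsection{The case $V_c\ne0$}

The weights on $V_c$ are not real. Hence $\dim V_c=2h$ is even, and $K\cap V_c=\{0\}$ by Lemma~\ref{lem:PF}. Put
\[
 \fm'=\{X\in\fm:Xv\in V_c\oplus S\}.
\]
Counting dimensions in $Y$ gives $\dim\fm'\ge2h-\delta_2$. If $S=0$, then $\fm V_0=0$ and $\fm'=\fm$. If $S\ne0$, then $\delta_2\le1$. In both cases $\fm'\ne0$.

Let $X\in\fm'$, so that $X^2v\in V_c$. If $X$ were not semisimple, Lemma~\ref{lem:nil} would give $d\ge2$ and a nonzero vector $X^dPv\in K\cap V_c$. So $X$ is semisimple, and it vanishes on $V_0$.

In a suitable basis of $V_c$ we thus have $\fm'\subset\so(2)^h$. The inequalities $2h-2\le\dim\fm'\le h$ and $\fm'\ne0$ force $h\le2$ and $\fm'=\so(2)^h$. This algebra contains a matrix of rank two.

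\subsection{The case $V_c=0$ and $\delta_2=0$}

All elements of $\fm$ are now nilpotent, and $Y=\fm v\oplus S$. Suppose that some $X\in\fm$ satisfies $X^d\ne0=X^{d+1}$ with $d\ge3$. Write $X^{d-1}v=X'v+\sigma$, where $X'\in\fm$ and $\sigma\in S$. Then
\[
 X'^2v=X'X^{d-1}v=X^{d-1}X'v=X^{2d-2}v=0.
\]
So $X'=0$ and $X^dv=0$, contrary to Lemma~\ref{lem:nil}. Hence $X^3=0$ on $\fm$. By polarization, all products of three elements of $\fm$ vanish, that is, $\fm Y\subset S$.

\emph{Subcase $\delta_3=1$.} Exactly one block $V'$ is not annihilated by $\fm$. It contains $Y$, and $\dim V'/Y\le1+\delta_1\le2$. So $V'=\Span(v',u)+Y$ for some $u$, where $v'$ is the component of $v$.

Define $T:\fm\to\fm$ by $Xu\equiv(TX)v$ modulo $S$. Then $\beta(TX,X')=f(X'Xu)$ is symmetric in $X,X'$. Hence $T$ has a real eigenvector $X$. For this $X$ we have $XV\subset\R Xv+S$, so its rank is at most two.

\emph{Subcase $\delta_3=2$.} By~\eqref{eq:count}, $\delta_1=0$. There are thus exactly $r$ blocks $V_1,\dots,V_r$, and their weights are real and linearly independent. With $v_i,Y_i,S_i$ denoting the components, we have $V_i=\R v_i+Y_i$. By nilpotency, $v_i$ generates $V_i$ under $\fm$. At most two of the $Y_i$ are nonzero.

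Suppose that only one is nonzero. The symmetric forms $\xi(XX'v)$ on $\fm$, for $\xi\in S^*$, are spanned by the definite form $\beta$ and one other form. They can therefore be diagonalized simultaneously. A vector $X$ of the diagonalizing basis satisfies $X\fm v=\R X^2v$. Hence $XV=\Span(Xv,X^2v)$.

Suppose that $Y_1$ and $Y_2$ are nonzero. Then $S_1$ and $S_2$ are lines. Since $Y/S\cong\fm\ne0$, we may assume $Y_1\ne S_1$ and choose $X\ne0$ in $\fm$ with $Xv\in Y_1+S$. Then
\[
 XV_1\subset\R Xv_1+S_1,\qquad Xv_2\in S_2.
\]
Take $A\in\fg$ with weight one on $V_2$ and weight zero on the other blocks. It acts as the identity on the line $S_2$. Since $X^3=0$,
\[
 \e^{-5t/4}\exp\bigl(tA\pm\e^{t/4}X\bigr)v\longrightarrow\pm Xv_2\qquad(t\to+\infty).
\]
Both limits lie in $K$, so $Xv_2=0$. Therefore $XV_2=0$, and $X$ has rank at most two.

\subsection{The case $V_c=0$ and $\delta_2=1$}

By~\eqref{eq:count}, $\delta_3=1$ and $\delta_1=0$. Exactly one block $V'$ is not annihilated by $\fm$, and it is generated by the component $v'$ of $v$. Let $\cN$ be the nilpotent associative algebra generated by $\fm$, and put $\cA=\R I\oplus\cN$. The map $Z\mapsto Zv'$ identifies $\cA$ with $V'$ and $\cN$ with $Y$. It identifies the annihilator of $\cN$ with the line $S$. The subspace $\fm$ has codimension two in $\cN$.

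Choose a form $\xi$ on $V'$ that is nonzero on $S$. The pairing $\xi(ZZ'v')$ on $\cA$ is nondegenerate. Indeed, its kernel is an ideal, and every nonzero ideal contains the annihilator of $\cN$. It follows that the annihilator of $\cN^2$ is its orthogonal complement, and so has dimension $1+\dim\cN/\cN^2$. This annihilator lies in $\cN$, because $\cN^2\ne0$ by Lemma~\ref{lem:nil}.

If $\dim\cN/\cN^2\ge2$, the annihilator has dimension at least three and contains a nonzero $X\in\fm$. Then $XY\subset S$ and $XV\subset\R Xv+S$, as required.

It remains to exclude $\dim\cN/\cN^2=1$. In that case $\cN$ has a basis $B,B^2,\dots,B^d$ with $B\in\fm$. By Lemma~\ref{lem:nil}, $d$ is even and $\fm$ meets the square-zero subspace $\Span(B^{d/2+1},\dots,B^d)$ trivially. Since $\dim\fm=d-2>0$, we get $d=4$. Moreover $\fm$ contains a matrix $B'=B^2+c_3B^3+c_4B^4$. For every real $\theta$,
\[
 t^{-4}\exp(tB+\theta t^2B')v\longrightarrow\Bigl(\frac1{24}+\frac\theta2+\frac{\theta^2}2\Bigr)B^4v\qquad(t\to+\infty).
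\]
The coefficient is $1/24$ at $\theta=0$ and $-1/12$ at $\theta=-1/2$. As $B^4v\ne0$, this contradicts pointedness. The proof of Theorem~\ref{thm:ranktwo} is complete. \qed

\section{Normalizer actions and uniqueness of the data}\label{app:unique}

\subsection{Proof of Theorem~\ref{thm:four}(b)}

If $K$ is not semi-homogeneous, its orbits have dimension at most two. Lemma~\ref{lem:stab} then gives $\aut(K)=\Span(I,A)$. An isomorphism $L:K\to K'$ therefore conjugates $A$ to $\alpha A'+\beta I$. The Jordan types of the thirteen families are distinct under this relation, so the family is unique.

In case (E), $L$ respects the kernels and the images of $A$ and $A'$, and it is conformal on the images. After composition with a rotation, it restricts to an isomorphism $C\to C'$ respecting the reflections. In case (P), $L$ respects the ray $\R_+e$ and the spaces of forms $\R z$ and $\Span(y,z)$. After composition with some $\e^{tA}$, it also respects the hyperplane $y=0$. It then restricts to an equivalence of the data. Conversely, in both cases an equivalence extends to the cones by a rescaling of $y$.

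In case (H), equivalent data give isomorphic cones by Section~\ref{sec:four}. For the converse, apply $M\mapsto I-M$ if necessary, so that $LA=A'L$. In rows 1--7, the forms $a$ and $b$ span the eigenforms for $0$ and $1$. In row~8 this is true of $b$, while $a$ spans the eigenforms for $0$ that lie in $V^*A$. So in these rows $a'L$ and $b'L$ are positive multiples of $a$ and $b$. In rows 9--11 we achieve the same by a change of coordinates in the multiple eigenspace.

After composing with an element of $G$, we have
\[
 L(a,b,v)=(a,\ b,\ Tv+ad_0+bd_1).
\]
The equation $LA=A'L$ reads
\[
 TM=M'T,\qquad Tc=M'd_0+c',\qquad d_1-Tc=M'd_1-c'.
\]
Put $d=d_0+d_1$. Adding the last two equations gives $d_1=M'd$, and hence $d_0=(I-M')d$. Thus $L$ is the map~\eqref{eq:lin}, and the data are related by~\eqref{eq:equiv}. \qed

\subsection{Proof of Theorem~\ref{thm:four}(c)}

For each of the rows 1--10 we give an admissible profile with a smooth arc on which $\kappa q>\eta^2$.

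\begin{itemize}
\item If $M$ is diagonal, take the quadrant $\{p_1<1,\ p_2<1\}$ and round off its corner by a circular arc of radius $\varepsilon<1/2$. On the edges, $\eta=0$ and $q\ge0$. On the arc, $q\ge\delta\nu_i$ for some index $i$ and some $\delta>0$ independent of $\varepsilon$, while $\eta^2\le\nu_i$. So any sufficiently small $\varepsilon$ works.
\item In row~3, the unit disc has $\kappa q-\eta^2=\bar\lambda>0$.
\item In row~2, conjugate $M$ to $\lambda I+\varepsilon E$. The unit disc has $\kappa q-\eta^2=\bar\lambda+O(\varepsilon)$.
\item In row~6, take $\{p_1>(p_2+2)^2/2\}$. With the outer normal $N=(-1,p_2+2)$ we have $\kappa=|N|^{-3}$, $q=2|N|^{-1}$ and $\eta^2=|N|^{-4}$.
\end{itemize}
Every $C^2$-small smooth perturbation with compact support in this arc remains admissible. In row~11, and for a planar section of $C$ in cases (E) and (P), there is no curvature condition beyond convexity. In every family we can therefore make some subarc smooth but nowhere analytic, and still perturb a disjoint subarc freely. In cases (E) and (P) we keep these arcs away from the mirror and from the plane $z=0$, and in case (E) we perturb symmetrically.

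Under $G$, the nowhere analytic subarc sweeps out a smooth open piece $\Sigma$ of $\partial K$. It is nowhere analytic, because it is invariant and meets the plane of the arc transversally.

Suppose that $K$ is semi-homogeneous. If some point of $\Sigma$ has a three-dimensional orbit, then near that point $\Sigma$ coincides with the orbit and is analytic. Otherwise all $3\times3$ minors of the map $\aut(K)\ni X\mapsto Xv$ vanish for $v\in\Sigma$, and one of them is a nonzero polynomial in $v$. Take a nonzero polynomial of least degree that vanishes on $\Sigma$. Its gradient is nonzero at some point of $\Sigma$, and $\Sigma$ is analytic near that point. Both alternatives are contradictions, so $K$ is not semi-homogeneous. \qed

\end{document}
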